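# TIGHT CONVERGENCE ANALYSIS OF SPLIT LEARNING ON NON-IID DATA: LARGE LEARNING RATES AND HESSIAN DISSIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split Learning (SL) relays one model through $N$ clients, each taking $K$ local steps. Existing non-convex analyses of SL need a learning rate $\mathcal O(1/(NKL))$. Their bounds after $R$ rounds therefore never fall below $LF/R$, where $L$ is the smoothness constant and $F$ is the initial gap. We analyze the unchanged algorithm for learning rates up to $1/L$. Under bounded gradient dissimilarity, $LF/R$ improves to $LF/(NKR)+\delta F/R$, where $\delta\le 2L$ is the Hessian dissimilarity of the clients. The bound is attained, up to a universal constant, at each learning rate. We also prove convergence with no bound on gradient dissimilarity. Finally, we determine the minimax rate over all algorithms that follow a prescribed client order, without logarithmic losses. SL attains it, with a drift correction when heterogeneity is large, and can beat every parallel Federated Learning (FL) algorithm by a factor $N$.

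## 1 INTRODUCTION

FL trains copies of a model in parallel and averages them (McMahan et al., 2017). SL divides one model between the clients and a server and trains it on one client after another (Gupta & Raskar, 2018). A round of SL thus makes $NK$ consecutive updates. On non-IID data these updates are biased, and it is unclear how much of their progress survives.

The paper *Convergence Analysis of Split Learning on Non-IID Data*, called the source paper below, gave a first answer. Let $\eta$ and $\eta_g$ be the local and global learning rates, $T=NKR$ and $\tilde\eta=NK\eta$. With noise level $\sigma$ and dissimilarity constants $B,G$, its Theorem 1 bounds the squared gradient norm by a constant times

$$\frac{F}{\eta_g\eta T}+N\eta_g\eta L\sigma^2+\tilde\eta^2L^2\Big(G^2+\frac{\sigma^2}{K}\Big),\quad\text{provided}\quad \tilde\eta L\le\frac12\min\Big\{\frac1{\sqrt{2B^2+1}},\frac1{\eta_g}\Big\}.\tag{1}$$

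Li & Lyu (2023; 2025) divided the error terms by $N$ for random client orders, but kept the restriction $\tilde\eta L=\mathcal O(1)$. Both analyses credit a whole round with at most one gradient step, even for identical clients. This leaves two questions. *What is the worst-case error of SL at a given learning rate? Could any other algorithm, sequential or parallel, do better?*

**Main contributions.**

- We bound the error of SL for learning rates up to $1/L$, under the assumptions of the source paper (Theorem 1). Matching examples exist at each learning rate (Theorem 2). The saving in rounds over the best earlier bounds can reach a factor $NK$.
- We show that the $\mathcal O(1/\sqrt T)$ rate does not need the bounded-dissimilarity assumption (Theorem 3).
- We find the minimax rate for prescribed client orders, over all randomized algorithms (Theorem 4). The lower bound also covers parallel FL, and it reverses the ranking of FL and SL suggested by (1).

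## 2 PRELIMINARIES AND ALGORITHM OF SPLIT LEARNING

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $N\ge2$. The initial point satisfies $f(x_0)-\inf f\le F$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**SL with the global learning rate.** Round $r$ starts from $x^r$ and visits every client once. Client $i$ takes $K$ steps $x\leftarrow x-\eta g_i(x)$ with stochastic gradients $g_i$, then passes the model on. If $x$ is the model after the last client, then $x^{r+1}=x^r+\eta_g(x-x^r)$. This is Algorithm 1 of the source paper with full participation. The position of the cut layer does not affect the updates.

We call the case $\eta_g=1$ *plain SL*, and number its steps consecutively:

$$x_{t+1}=x_t-\eta g_{i_t}(x_t),\qquad \mathrm{Err}:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .$$

Thus Err is the error of a uniformly sampled iterate. The source paper states (1) for the averaged model, a step that would need convexity of $\|\nabla f\|^2$. We read (1) as a bound on $\frac1R\sum_r\mathbb E\|\nabla f(x^r)\|^2$, which is what its proof gives.

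**Client orders.** An *arbitrary* order may choose each next client from the whole past. A *random* order draws a fresh uniform permutation in every round. A *prescribed* order is a sequence of permutations fixed in advance, such as the cyclic order $1,\dots,N$.

**Calibrated SL.** This variant alternates two kinds of rounds.

1. In a calibration round the model is frozen. Client $i$ stores the mean $c_i$ of $K$ stochastic gradients, and $\bar c=\frac1N\sum_ic_i$ is accumulated.
2. In the following training round, the steps are $x\leftarrow x-\eta(g_i(x)-c_i+\bar c)$.

Both kinds count towards $R$, and Err averages over the training steps. The correction is that of SCAFFOLD (Karimireddy et al., 2020).

## 3 RELATED WORK

**Convergence analysis of SL.** The closest results are listed in Table 1. Li & Lyu (2023; 2025) treat random orders, building on Mishchenko et al. (2020). Their lower bounds concern convex objectives. Koloskova et al. (2024) allow $\eta\lesssim1/L$ for incremental gradient descent, which is the case $K=1$, $\sigma=0$, $B=1$. They cut time into windows of $1/(\eta L)$ steps. We borrow this idea and show that the windows can have $1/(\eta\delta)$ steps. Our Lemma 2 is an exponentially weighted form of the restarted virtual iterates of Koloskova et al. (2023). Liu (2026) allows large steps for random reshuffling on convex problems. Crawshaw & Liu (2024) remove the heterogeneity error under periodic participation, with an optimization term that still scales with $L$ times the period.

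**Hessian dissimilarity.** In parallel FL, corrected local steps achieve the optimization term $(L/K+\delta)F/R$ (Patel et al., 2022; Tovmasyan et al., 2026). The sequential counterpart obtained here is $(L/(NK)+\delta)F/R$.

**Lower bounds.** Our algorithm-independent bound uses the randomly rotated chain of Carmon et al. (2020) and the gated links of Arjevani et al. (2023). Its terms that do not involve heterogeneity are theirs. Patel et al. (2022) divide a chain between two groups of clients. We instead hide each link from one short block of consecutive visits.

## 4 CONVERGENCE ANALYSIS OF SL

### 4.1 ASSUMPTIONS

**Assumption 1.** *Every $f_i$ is $L$-smooth.*

**Assumption 2.** *Given the past, $g_i(x)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.*

**Assumption 3.** *For some $B\ge1$ and $G\ge0$, $\frac1N\sum_i\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2$ for all $x$.*

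These are the assumptions of the source paper. Put

$$e_i=\nabla f_i-\nabla f,\qquad \zeta(x)^2=\frac1N\sum_i\|e_i(x)\|^2,\qquad \beta^2=B^2-1 .$$

Assumption 3 then reads $\zeta^2\le\beta^2\|\nabla f\|^2+G^2$.

Let $\delta\in[0,2L]$ be a common Lipschitz constant of the $e_i$. For twice differentiable objectives this means $\|\nabla^2f_i-\nabla^2f\|\le\delta$. It is not an extra assumption, since $\delta=2L$ is always valid. Clients that differ by linear terms have $\delta=0$, however large $G$ is.

### 4.2 CONVERGENCE RESULT AND DISCUSSION

**Theorem 1.** *There is a universal $c_0\in(0,1]$ with the following property. Let Assumptions 1–3 hold and $0<\eta\le1/L$. Define $\Gamma$ by either rule:*

*(a) for an arbitrary order, $\Gamma=\min\{N,\ 1+\tilde\eta\delta,\ \tilde\eta^2L^2\}$;*

*(b) for a random order with $\tilde\eta\delta\le1/16$, $\Gamma=\min\{1,\ \tilde\eta L/N,\ \tilde\eta^2L^2/N\}$.*

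*If $\beta^2\Gamma\le c_0$, then plain SL satisfies*

$$\mathrm{Err}\lesssim\frac{F}{\eta T}+\eta L\sigma^2+\Gamma G^2.\tag{2}$$

The condition on $\beta$ is vacuous when $B=1$. From now on, write

$$\mathcal E_0=\frac{LF}T+\sigma\sqrt{\frac{LF}T},\qquad D=\frac{\delta F}{R}.$$

Here $\mathcal E_0$ is the rate of $T$ steps of SGD on IID data.

**Corollary 1.** *Let $B=1$. With a suitable $\eta$, plain SL satisfies*

$$\mathrm{Err}\lesssim\mathcal E_0+\min\Big\{NG^2,\ G^2+G\sqrt D,\ \Big(\frac{LFG}{R}\Big)^{2/3}\Big\}\quad\text{(arbitrary order)},$$

$$\mathrm{Err}\lesssim\mathcal E_0+D+\min\Big\{G^2,\ G\sqrt{\frac{LF}{NR}},\ \Big(\frac{LFG}{\sqrt NR}\Big)^{2/3}\Big\}\quad\text{(random order)}.$$

**Theorem 2.** *Fix all the parameters and any $\eta\in[1/(LT),1/L]$. There is a one-dimensional instance on which plain SL with the cyclic order has $\mathrm{Err}\gtrsim F/(\eta T)+\eta L\sigma^2+\Gamma G^2$, with $\Gamma$ as in (a). The same holds for the random order, with $\Gamma$ as in (b).*

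Table 1: Bounds of the form $F/(\eta T)+\text{noise}+\Gamma G^2$, for $\eta_g=1$ and $B=1$.

| Result | Order | Learning rates | Noise | $\Gamma$ |
|---|---|---|---|---|
| Source paper | arbitrary | $\tilde\eta L\lesssim1$ | $N\eta L\sigma^2$ | $\tilde\eta^2L^2$ |
| Koloskova et al. (2024), $K=1$ | cyclic | $\eta L\lesssim1$ | $\sigma=0$ | $\min\{\tilde\eta L,\tilde\eta^2L^2\}$ |
| **Theorem 1(a)** | arbitrary | $\eta L\le1$ | $\eta L\sigma^2$ | $\min\{N,1+\tilde\eta\delta,\tilde\eta^2L^2\}$ |
| Li & Lyu (2025) | random | $\tilde\eta L\lesssim1$ | $\eta L\sigma^2$ | $\tilde\eta^2L^2/N$ |
| **Theorem 1(b)** | random | $\eta L\le1$, $\tilde\eta\delta\lesssim1$ | $\eta L\sigma^2$ | $\min\{1,\tilde\eta L/N,\tilde\eta^2L^2/N\}$ |

**Convergence rate.** Setting $\delta=2L$ recovers or improves each earlier row, up to constants. For smaller $\delta$ the gain is polynomial. Take $\sigma=0$, $B=1$ and a target error $\epsilon^2$ equal to a large constant times $G^2$. The earlier bounds need order $LF/\epsilon^2$ rounds. Corollary 1 needs order $(L/(NK)+\delta)F/\epsilon^2$.

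**Effect of data heterogeneity.** In (a), the drift error first grows quadratically with $\tilde\eta$. It then stays at order $G^2$ throughout $1/L\le\tilde\eta\le1/\delta$. Beyond $1/\delta$ it grows linearly until it reaches $NG^2$. By Theorem 2, all four regimes occur. Convergence itself needs no global bound on $\zeta$.

**Theorem 3.** *Let only Assumptions 1 and 2 hold.*

*(a) If $\tilde\eta L\le1/32$ and $\tilde\eta^2L\delta R\le1/320$, then plain SL with an arbitrary order satisfies*

$$\mathrm{Err}\lesssim\frac F{\eta T}+\eta L\sigma^2+\tilde\eta^2L^2\zeta(x_0)^2 .$$

*(b) If $R\ge2$, $\eta L\le1$ and $\tilde\eta\delta\le1/16$, then calibrated SL with a prescribed or random order satisfies $\mathrm{Err}\lesssim F/(\eta T)+\eta L\sigma^2$. A suitable $\eta$ gives $\mathrm{Err}\lesssim\mathcal E_0+D$.*

For fixed problem parameters, part (a) admits $\eta\propto1/\sqrt T$. It therefore gives the $\mathcal O(1/\sqrt T)$ rate of the source paper without Assumption 3.

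**Effect of $K$.** In Corollary 1, $K$ enters only through $\mathcal E_0$. Once $\eta$ is tuned, more local steps never weaken the guarantee.

**Effect of $\eta_g$.** The next bound is of a known type (see the two-learning-rate analysis of Li & Lyu, 2025). We prove it for arbitrary orders because Theorem 4 uses it.

**Proposition 1.** *Under Assumptions 1–3 and the condition in (1), every order gives*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\frac F{\eta_g\eta T}+\eta_g\eta L\sigma^2+\tilde\eta^2L^2\Big(G^2+\frac{\sigma^2}{NK}\Big).$$

*With $\eta_g=\max\{\sqrt{2B^2+1},\,G\sqrt{R/(LF)}\}$ and a suitable $\eta$, this is $\lesssim\mathcal E_0+LF/R$.*

### 4.3 COMPARISON BETWEEN FL AND SL

Upper bounds alone cannot rank two training methods, so we compare both with the best possible algorithm.

A *relay algorithm* follows a prescribed order for $R$ rounds. At each visit it requests $K$ stochastic gradients at points of its choice. It may randomize, remember everything and output any point $\hat x$. Let $\mathcal M$ be the infimum, over relay algorithms, of the worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$. The worst case is over instances of any dimension with parameters $L,\delta,F,\sigma,B,G$.

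A *parallel FL algorithm* is a relay algorithm in which no client uses another client's answers from the current round. Define

$$\mathcal E(c)=\mathcal E_0+\min\{NG^2,\ G\sqrt D,\ D\}+\mathbf 1\{N\beta^2>c\}\min\{\beta^2,1\}\,D .$$

**Theorem 4.** *There is a universal $c_1$ such that, for every prescribed order and every $R\ge2$,*

$$\min\{LF,\mathcal E(c_1)\}\lesssim\mathcal M\lesssim\min\{LF,\mathcal E(c_0)\}.$$

*The bound $\mathcal E(c_0)$ is attained by plain SL if $G^2<D$ and $\beta^2\le c_0/2$, and by calibrated SL otherwise. When $\delta=2L$, SL with the global learning rate can replace calibrated SL. Every parallel FL algorithm has worst-case error*

$$\gtrsim\min\{LF,\mathcal E(c_1)\}+\frac{LF}{KR}.$$

The two bounds on $\mathcal M$ agree unless $N\beta^2$ lies between the constants $c_0$ and $c_1$. In particular, for $B=1$ and apart from the trivial cap $LF$,

$$\mathcal M\asymp\frac{LF}{NKR}+\sigma\sqrt{\frac{LF}{NKR}}+\min\Big\{NG^2,\ G\sqrt{\frac{\delta F}R},\ \frac{\delta F}R\Big\}.$$

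**The original algorithm is minimax optimal.** Assumptions 1–3 alone correspond to $\delta=2L$. For that class, Algorithm 1 of the source paper attains the rate of Theorem 4 once its two learning rates are tuned.

**SL is not worse than FL in terms of rounds.** Wherever the two bounds on $\mathcal M$ agree, no parallel algorithm has a better worst-case rate. When $LF/T$ dominates, every parallel algorithm is worse by a factor of order $N$. As in the source paper, this compares equal numbers of rounds and gradients. It does not compare wall-clock time.

## 5 CONCLUSION

We determined the worst-case error of plain SL for learning rates up to $1/L$, and the minimax rate for prescribed orders. In both, Hessian dissimilarity sets the cost of a long round.

The results are theoretical and assume full participation. Theorem 2 concerns the average over iterates, and it does not address the condition on $\beta$. Theorem 4 uses high dimension, and it locates the threshold in $N\beta^2$ only up to a constant. Its lower bound does not cover random orders. We do not claim that Theorem 3(a) is tight.

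## A PROOF OF RESULTS

### A.1 BASIC TECHNICAL LEMMAS AND NOTATIONS

For a random sequence $w=(w_t)_{0\le t<T}$, define the norm $[\![w]\!]=(\frac1T\sum_t\mathbb E\|w_t\|^2)^{1/2}$. All such norms below are finite, because gradients grow at most linearly. Put

$$\theta=\eta L\le1,\qquad A=\sqrt{2F/(\eta T)},\qquad X=[\![\nabla f(x_t)]\!].$$

Fix a deterministic partition of time into *windows*, which are intervals of at most $\tau$ steps. Let $\bar t$ be the first index of the window containing $t$. Define

$$(\mathcal Sw)_t=\theta\sum_{k<t}(1-\theta)^{t-1-k}w_k,\qquad(\mathcal Pw)_t=\sum_{\bar t\le k<t}w_k .$$

Call $w$ *$s$-white* if there are numbers $s_t$ with $\frac1T\sum_t s_t^2\le s^2$ such that $\mathbb E\|\sum_t\lambda_tw_t\|^2\le\sum_t\lambda_t^2s_t^2$ for all deterministic scalars $\lambda_t$. The gradient noise $\xi_t=g_{i_t}(x_t)-\nabla f_{i_t}(x_t)$ is a martingale difference sequence, so it is $\sigma$-white.

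**Lemma 1.**

1. *$[\![\mathcal Sw]\!]\le[\![w]\!]$ and $[\![\mathcal Pw]\!]\le\tau[\![w]\!]$.*
2. *If $w$ is $s$-white, then $[\![\mathcal Sw]\!]\le\sqrt\theta s$ and $[\![\mathcal Pw]\!]\le\sqrt\tau s$.*
3. *If $w$ sums to zero on every window, then $[\![\mathcal Sw]\!]\le2\theta[\![\mathcal Pw]\!]$.*

*Proof.* The matrices $\mathcal S$ and $\mathcal P$ are nonnegative, with row and column sums at most $1$ and $\tau$ respectively. Cauchy–Schwarz gives part 1. Their squared entries have column sums at most $\theta$ and $\tau$, which gives part 2.

For part 3, $P=\mathcal Pw$ satisfies $P_{t+1}=P_t+w_t$. Hence $u=\theta(P-\mathcal SP)$ satisfies $u_0=0$ and $u_{t+1}=(1-\theta)u_t+\theta w_t$. So $u=\mathcal Sw$, and part 1 applies. ∎

**Lemma 2.** *If $x_{t+1}=x_t-\eta(\nabla f(x_t)+b_t+w_t)$, then $X\le A+[\![b]\!]+3[\![\mathcal Sw]\!]$.*

*Proof.* Let $u=\mathcal Sw$ and $y_t=x_t+u_t/L$ for $0\le t\le T$. Then $y_0=x_0$ and $y_{t+1}=y_t-\eta d_t$, where $d_t=\nabla f(x_t)+b_t+u_t$. Smoothness and $\eta L\le1$ give

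$$f(y_{t+1})\le f(y_t)-\frac\eta2\|\nabla f(y_t)\|^2+\frac\eta2\|d_t-\nabla f(y_t)\|^2 .$$

Also $\|\nabla f(x_t)-\nabla f(y_t)\|\le\|u_t\|$, so $\|d_t-\nabla f(y_t)\|\le\|b_t\|+2\|u_t\|$. Summing yields $[\![\nabla f(y_t)]\!]\le A+[\![b]\!]+2[\![u]\!]$. Passing from $y_t$ to $x_t$ adds at most $[\![u]\!]$. ∎

**Lemma 3** (Drift within a window). *Let $\eta\tau\delta\le1/16$ and*

$$x_{t+1}=x_t-\eta(\nabla f(x_t)+b_t+p_t+w_t),$$

*where $\|b_t\|\le\delta\|x_t-x_{\bar t}\|$ and $w$ is $s$-white. Put $\Delta=\delta[\![x_t-x_{\bar t}]\!]$. Suppose $Y,q\ge0$ satisfy*

$$[\![p]\!]\le Y+\Delta,\qquad\max\{[\![\mathcal Sp]\!],\ 16\eta\delta[\![\mathcal Pp]\!]\}\le q[\![p]\!].$$

*Then $X+\Delta\le2A+9\sqrt\theta s+5\min\{q,1\}Y$. The choice $q=1$ is always admissible.*

*Proof.* Lemma 1(1) shows that $q=1$ is admissible, so we may assume $q\le1$. Put $\nu=\sqrt\theta s$. We have $x_t-x_{\bar t}=-\eta(\mathcal P(\nabla f(x)+b+p+w))_t$. Also $\eta\delta\sqrt\tau\le\sqrt\theta/2$, because $\delta\le2L$. Lemma 1 gives

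$$\Delta\le\frac{X+\Delta}{16}+\frac{qY+\Delta}{16}+\frac\nu2,\qquad\text{so}\qquad\Delta\le\frac{X+qY}{14}+\frac{4\nu}7 .$$

Lemma 2, applied with $p+w$ in place of $w$, gives $X\le A+4\Delta+3qY+3\nu$. Combining the two inequalities,

$$X\le\frac{7A+23qY+37\nu}5,\qquad \Delta\le\frac{A+4qY+11\nu}{10}.$$

Adding these proves the claim. ∎

We also need the variance formula for sampling without replacement. Let $e_1,\dots,e_N$ be fixed vectors with sum zero and mean square $\zeta^2$, and let $\pi$ be a uniform permutation. For $v\ne v'$ we have $\mathbb E\langle e_{\pi(v)},e_{\pi(v')}\rangle=-\zeta^2/(N-1)$. Therefore

$$\mathbb E\Big\|\sum_v\Lambda_ve_{\pi(v)}\Big\|^2=\frac{\zeta^2}{N-1}\Big(N\sum_v\Lambda_v^2-\Big(\sum_v\Lambda_v\Big)^2\Big).\tag{3}$$

### A.2 PROOF OF THEOREM 1 AND COROLLARY 1

Let $Z=[\![\zeta(x_t)]\!]$. We show that, for a universal $C\ge1$,

$$X\le2A+9\sqrt\theta\sigma+C\sqrt\Gamma Z.\tag{4}$$

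Assumption 3 gives $Z\le\beta X+G$. With $c_0=1/(4C^2)$, the resulting multiple of $X$ can be moved to the left, and (2) follows.

Put $p_t=e_{i_t}(x_{\bar t})$, $b_t=e_{i_t}(x_t)-p_t$ and $w=\xi$. Plain SL then has the form in Lemma 3. Suppose every window $W$ consists of at least $m$ whole visits from a single round. Its clients are distinct, so for each $t\in W$ Minkowski's inequality gives

$$\Big(\frac1{|W|}\sum_{k\in W}\|p_k\|^2\Big)^{1/2}\le\sqrt{N/m}\,\zeta(x_t)+\delta\|x_t-x_{\bar t}\| .$$

Taking the norm $[\![\cdot]\!]$ in $t$, we obtain

$$[\![p]\!]\le\sqrt{N/m}\,Z+\Delta.\tag{5}$$

We now prove (4) for each entry of the minimum defining $\Gamma$.

*The entry $N$.* Since $\|e_{i_t}(x_t)\|\le\sqrt N\zeta(x_t)$, this follows from Lemma 2 with bias $e_{i_t}(x_t)$ and Lemma 1(2).

*The entry $1+\tilde\eta\delta$.* If $32\eta K\delta>1$, then $N<32\tilde\eta\delta$ and the previous case applies. Otherwise let $m=\min\{N,\lfloor1/(32\eta K\delta)\rfloor\}$, with $m=N$ if $\delta=0$. Split each round into windows of between $m$ and $2m$ visits. Then $\tau=2mK$ satisfies $\eta\tau\delta\le1/16$, and $N/m\le\max\{1,64\tilde\eta\delta\}$. Apply (5) and Lemma 3 with $q=1$.

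*The entry $\tilde\eta^2L^2$.* If $\tilde\eta L>1/32$, then $1+\tilde\eta\delta\lesssim\tilde\eta^2L^2$ and the previous case applies. Otherwise take the rounds as windows, so that $\tau=NK$, $\eta\tau\delta\le1/16$ and $Y=Z$. The sequence $p$ sums to zero on each round. By Lemma 1(1) and 1(3), $q=32\tilde\eta L$ is admissible in Lemma 3.

*Random order.* Again take the rounds as windows, with $Y=Z$. Given scalars $\lambda_t$, let $\Lambda_v$ be their sum over visit $v$ of a round. Then $\sum_v\Lambda_v^2\le K\sum_t\lambda_t^2$, with $t$ ranging over that round.

The point $x_{\bar t}$ is determined before the round's permutation is drawn. So the contribution of each round to $\sum_t\lambda_tp_t$ has conditional mean zero, and different rounds are orthogonal. By (3), $p$ is white with $s_t^2=2K\,\mathbb E\zeta(x_{\bar t})^2$. The average of these numbers is $2K[\![p]\!]^2$.

Put $\gamma=\theta K\min\{1,\theta\tau\}=\min\{\tilde\eta L,\tilde\eta^2L^2\}/N$. Lemma 1(2) and 1(3) give

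$$[\![\mathcal Sp]\!]^2\le8\gamma[\![p]\!]^2,\qquad(16\eta\delta)^2[\![\mathcal Pp]\!]^2\le512(\eta\tau\delta)(\eta K\delta)[\![p]\!]^2\le2048\gamma[\![p]\!]^2 .$$

The last step uses $\eta\tau\delta\le2\min\{1,\theta\tau\}$ and $\eta K\delta\le2\theta K$. Lemma 3 with $q=46\sqrt\gamma$ now proves (4). ∎

*Proof of Corollary 1.* Let $\eta_*=\min\{1/L,\sqrt{F/(L\sigma^2T)}\}$. For $\kappa\in(0,\infty]$, the choice $\eta=\min\{\eta_*,\kappa/(NK)\}$ gives

$$\tilde\eta\le\kappa,\qquad\frac F{\eta T}+\eta L\sigma^2\le2\mathcal E_0+\frac F{\kappa R}.\tag{6}$$

In case (a), take the best of $\kappa=\infty$, $\sqrt{F/(R\delta G^2)}$ and $(F/(RL^2G^2))^{1/3}$. In case (b), take the best of $\infty$, $\sqrt{NF/(RLG^2)}$ and $(NF/(RL^2G^2))^{1/3}$, each capped at $1/(16\delta)$. ∎

### A.3 PROOF OF THEOREM 2

It suffices to obtain each term on its own instance. All instances start at $x_0=0$ and satisfy Assumption 3 with $B=1$. Only the second uses noisy gradients.

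*The term $F/(\eta T)$.* Let all clients have $f'(x)=-\epsilon+L(x-\epsilon\eta T)_+$. The gradient equals $-\epsilon$ at every iterate. The initial gap is $\epsilon^2(\eta T+1/(2L))\le\frac32\epsilon^2\eta T$. Take $\epsilon^2=2F/(3\eta T)$.

*The term $\eta L\sigma^2$.* Let $f_i=Lx^2/2$, with independent noise $\pm\sigma$. Then

$$\mathbb Ef'(x_t)^2=\theta^2\sigma^2\sum_{k<t}(1-\theta)^{2k}\ge\tfrac12\theta\sigma^2(1-e^{-2\theta t}).$$

Since $\theta T\ge1$, this is $\gtrsim\theta\sigma^2$ for $t\ge T/2$.

*Drift with identical Hessians.* We use shifted quadratics, as in Safran & Shamir (2020). Let $f_i=Lx^2/2+\varepsilon_ix$. Here $\varepsilon_i=G$ for the first $\lfloor N/2\rfloor$ clients, $\varepsilon_i=-G$ for the next $\lfloor N/2\rfloor$, and $\varepsilon_i=0$ for any remaining client. Put $v_t=Lx_t$ and $n=\min\{\lceil1/\theta\rceil,\lceil NK/8\rceil\}$. Summing the recursion over $n$ steps gives

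$$\theta W_t=v_t-v_{t+n}-\theta\sum_{k=t}^{t+n-1}v_k,\qquad\text{where }W_t=\sum_{k=t}^{t+n-1}\varepsilon_{i_k}.$$

Let $\mathcal I$ contain the first $\lceil NK/8\rceil$ steps of each round, so $|\mathcal I|\ge T/8$. For $t\in\mathcal I$, the sum $W_t$ involves only the first $\lfloor N/2\rfloor$ visits of the round, because $2\lceil NK/8\rceil-1\le K\lfloor N/2\rfloor$. Minkowski's inequality gives

$$\theta\Big(\frac1T\sum_{t\in\mathcal I}\mathbb EW_t^2\Big)^{1/2}\le(2+\theta n)X\le4X .$$

Note that $\theta n\gtrsim\min\{1,\tilde\eta L\}$. For the cyclic order $W_t=nG$, so

$$X^2\gtrsim\min\{1,\tilde\eta^2L^2\}G^2.\tag{7}$$

For the random order, let $\Lambda_v$ count the steps of visit $v$ that occur in $W_t$. At most $\min\{N/2,\,n/K+2\}$ of these counts are nonzero. By (3) and Cauchy–Schwarz,

$$\mathbb EW_t^2\gtrsim G^2\sum_v\Lambda_v^2\gtrsim G^2n\min\{n,K\}.$$

Since $\theta K=\tilde\eta L/N$, this gives $X^2\gtrsim\Gamma G^2$ in case (b).

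*Drift with different Hessians.* It remains to treat case (a) with $\delta>0$. We let successive groups of clients carry the model along a periodic objective, holding it where the gradient is large.

Let $\mu=\delta/(2C)$ for a large universal $C$, and let $m=\lceil5/(\eta\mu K)\rceil$. Then $N/m\asymp\min\{N,\tilde\eta\delta\}$. If $N/m<6$, then (7) already suffices. Otherwise, split the cyclic order into $J=\lfloor N/m\rfloor\ge6$ consecutive groups, indexed by $g\in\mathbb Z/J\mathbb Z$, of sizes $n_g\in[m,2m]$.

Fix a Lipschitz function $\omega$ that vanishes outside $(-2,1)$ and equals $z-\frac14-\sin2\pi z$ on $[-1,\frac14]$. For a client $i$ in group $g$, put $z=\mu x/\epsilon$ and

$$f_i'(x)=\epsilon\Big(\sin2\pi z+\sum_{j\equiv g}\omega(z-j)-\frac{n_{g-3}}{n_g}\sum_{j\equiv g-3}\omega(z-j)\Big),$$

where the sums run over integers $j$ and congruences are modulo $J$.

The sums cancel on averaging over clients. So $f'=\epsilon\sin2\pi z$, and $x_0$ minimizes $f$. For large $C$, both $f_i$ and $f$ are $\delta/2$-smooth and $\eta\mu\le1$. At any point, at most $12m$ clients have $e_i\ne0$, and each has $|e_i|\lesssim\epsilon$. Hence Assumption 3 holds with some $\epsilon^2\asymp G^2N/m$.

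Number the group visits $j=0,1,\dots$. On $I_j=[j-1,j+\frac14]$, the update during group visit $j$ is $z\leftarrow z-\eta\mu(z-j-\frac14)$. An iterate that starts in $I_j$ therefore stays there. After half of the group's steps, its distance from $j+\frac14$ is at most $\frac54e^{-5/2}<\frac18$. It thus finishes in $I_{j+1}$.

Since $0\in I_0$, this holds for all $j$ by induction. Each group visit has at least five steps, so at least a third of all iterates have $f'^2\ge\epsilon^2/2$. Therefore $X^2\gtrsim G^2N/m\gtrsim\Gamma G^2$. ∎

### A.4 PROOF OF THEOREM 3

(a) Take the rounds as windows, with $p$, $b$ and $q=32\tilde\eta L\le1$ as in A.2. Since $p$ cancels over complete rounds,

$$x_{\bar t}-x_0=-\eta\sum_{k<\bar t}(\nabla f(x_k)+b_k+\xi_k).$$

The function $\zeta$ is $\delta$-Lipschitz, so

$$[\![p]\!]=[\![\zeta(x_{\bar t})]\!]\le Y:=\zeta(x_0)+\delta\eta T(X+\Delta)+\delta\eta\sqrt T\sigma .$$

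By hypothesis, $5q\delta\eta T=160\tilde\eta^2L\delta R\le\frac12$. Also $(q\delta\eta)^2T=(q\delta\eta T)(q\delta\eta)\le\theta$. Lemma 3 therefore gives

$$\tfrac12(X+\Delta)\le2A+14\sqrt\theta\sigma+5q\zeta(x_0).$$

(b) Condition on the orders and index only the training steps. There are $NK\lfloor R/2\rfloor\ge T/3$ of them. Take the training rounds as windows. Let $\bar\xi'_i$ be the noise in $c_i$ and $\bar\xi'$ the noise in $\bar c$. The update direction is $\nabla f(x_t)+b_t+w_t$, where

$$b_t=e_{i_t}(x_t)-e_{i_t}(x_{\bar t}),\qquad w_t=\xi_t-\bar\xi'_{i_t}+\bar\xi' .$$

Given scalars $\lambda_t$, let $\bar\lambda_i$ and $\bar\lambda$ be their means over client $i$'s visit and over the round. In $\sum_t\lambda_tw_t$, each of the $K$ calibration noises of client $i$ has coefficient $\bar\lambda-\bar\lambda_i$. In each round, $K\sum_i(\bar\lambda-\bar\lambda_i)^2\le\sum_t\lambda_t^2$. The noises of distinct gradient calls are orthogonal, so $w$ is $\sqrt2\sigma$-white.

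Lemma 3 with $p=0$ and $Y=0$ gives the first claim. The second follows from (6) with $\kappa=1/(16\delta)$. ∎

### A.5 PROOF OF PROPOSITION 1

Let $x_t$ denote the local iterates and take the rounds as windows, so $x_{\bar t}=x^r$. Put $X'=[\![\nabla f(x_{\bar t})]\!]$, $V=L[\![x_t-x_{\bar t}]\!]$ and $y=\tilde\eta L$.

Write $g_{i_t}(x_t)=\nabla f_{i_t}(x_{\bar t})+b_t+\xi_t$, where $[\![b]\!]\le V$. Lemma 1 and Assumption 3 give

$$V\le y\big(BX'+G+V+\sigma/\sqrt{NK}\big).$$

The condition in (1) implies $y\le1/\sqrt{12}$ and $yB\le1/\sqrt8$. Hence $V\le\frac12X'+\frac32y(G+\sigma/\sqrt{NK})$.

The global models satisfy $x^{r+1}=x^r-\eta_g\tilde\eta(\nabla f(x^r)+\bar b^r+\bar\xi^r)$, where bars denote means over the round. The sequence $\bar\xi^r$ is $\sigma/\sqrt{NK}$-white, and $\eta_g\tilde\eta L\le\frac12$. Lemma 2, applied to these $R$ steps, gives

$$X'\le\sqrt{2F/(\eta_g\eta T)}+V+3\sqrt{\eta_g\eta L}\,\sigma .$$

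Substituting the bound on $V$ proves the first claim. For the second, take $\eta_g\eta=\min\{\eta_*,1/(2NKL)\}$. Then the condition in (1) holds, $y^2G^2\le LF/R$, and $y^2\sigma^2/(NK)\le\eta_*L\sigma^2$. ∎

### A.6 PROOF OF THEOREM 4

**Upper bound.** Returning $x_0$ gives error at most $2LF$.

If $G^2\ge D$ or $\beta^2>c_0/2$, then $\mathcal E(c_0)\gtrsim\mathcal E_0+D$. Theorem 3(b) attains this, and so does Proposition 1 when $\delta=2L$.

Otherwise, use Theorem 1(a) and (6) with $\kappa=\lambda/\delta$ and $\lambda\ge1$. Provided $\beta^2\min\{N,2\lambda\}\le c_0$, the error is

$$\lesssim\mathcal E_0+D/\lambda+\min\{N,2\lambda\}G^2 .$$

- If $N\beta^2\le c_0$, take the better of $\lambda=\infty$ and $\lambda=\sqrt D/G$.
- If $N\beta^2>c_0$, take $\lambda=\min\{\sqrt D/G,\,c_0/(2\beta^2)\}$. The error is $\lesssim\mathcal E_0+G\sqrt D+\beta^2D$. This suffices, because $NG^2<G\sqrt D$ implies $G\sqrt D<D/N<\beta^2D/c_0$.

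**The hard functions.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Fix a smooth, nonnegative, nondecreasing $\phi$ with $\phi,\phi',\phi''$ bounded and $\phi'\ge1$ on $[-3,3]$. For $z,\alpha\in\mathbb R^M$, with the convention $z_0=3$, define

$$\ell_j=\psi(z_{j-1})\phi(z_j),\qquad S_j=\sum_{l\ge j}\psi(z_l+1)^2,\qquad\tilde\ell_j=\ell_j\cdot(1-\psi(2+S_j)),$$

$$h_\alpha=-\sum_{j=1}^M\ell_j+\sum_{j=1}^M\alpha_j\tilde\ell_j .$$

Let $U\in\mathbb R^{d\times M}$ have orthonormal columns $u_1,\dots,u_M$. Let $r_0$ be a large universal multiple of $\sqrt M$. Put

$$\Pi(x)=\big(1-\psi(1+\|x\|^2/r_0^2)\big)x,\qquad z(x)=U^\top\Pi(x),\qquad H_\alpha(x)=h_\alpha(z(x))+\frac{\|x\|^2}{12}.$$

Let $H^{[j]}_\alpha$ be the same function with $u_{j+1},\dots,u_M$ replaced by zero.

**Lemma 4.** *For a universal $C\ge1$, the following hold.*

1. *$H_0(0)-\inf H_0\le CM$, and $H_\alpha$ is $C$-smooth if $\|\alpha\|_\infty\le1$.*
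2. *If $z_M(x)<3$, then $\|\nabla H_0(x)\|\ge\frac12$.*
3. *At each $x$, at most one of the functions $\tilde\ell_j\circ z$ has a nonzero gradient. That gradient has norm at most $C$, and it vanishes unless $z_M(x)<2$.*
4. *Suppose $z_l(x)<1$ for all $l\ge j$. Then $H_\alpha=H^{[j]}_\alpha$ near $x$. If also $\alpha_j=1$, then $H_\alpha=H_\alpha^{[j-1]}$ near $x$.*

*Proof.* The map $\Pi$ is the identity on the ball of radius $r_0$, and $\|\Pi\|^2\le2r_0^2$ everywhere. Its first and second derivatives have norms $\lesssim1$ and $\lesssim1/r_0$.

We have $\|\nabla S_j\|^2\lesssim S_j$, and $\nabla^2S_j$ is diagonal with bounded entries. The factor $1-\psi(2+S_j)$ and its derivatives vanish when $S_j\ge1$. Hence $\tilde\ell_j$ has bounded gradient and Hessian. Both vanish unless $z_{j-1}>2$ and $z_l<2$ for all $l\ge j$. At most one $j$ meets this condition, which proves part 3.

The function $h_0$ takes values in $[-M\sup\phi,0]$. Its gradient has norm $\lesssim\sqrt M$, and its Hessian is tridiagonal with bounded entries. Together with the previous paragraph, the chain rule gives part 1.

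For part 2, first suppose $\|x\|\ge r_0$. By the choice of $r_0$, the norm of $x/6$ exceeds that of $\nabla(h_0\circ z)$ by at least $\frac12$. If instead $\|x\|<r_0$, let $j$ be the first index with $z_j<3$. Then

$$\langle u_j,\nabla H_0(x)\rangle\le-\phi'(z_j)+z_j/6\le-\tfrac12 .$$

For part 4, consider the open set where $z_l<1$ for all $l\ge j$. On it, $\ell_l=0$ for $l>j$, and $S_j=0$. So $h_\alpha$ equals $(\alpha_j-1)\ell_j$ plus a function of $z_1,\dots,z_{j-1}$. Setting any of $z_j,\dots,z_M$ to zero stays inside this set. ∎

**Hiding the last direction.** Draw $U$ uniformly at random. Give each gradient call, and the output, a *level* in $\{1,\dots,M\}$, independently of $U$. In a *surrogate run*, a level-$j$ call to $H_\alpha$ is answered with $\nabla H_\alpha^{[j-1]}$ if $\alpha_j=1$, and with $\nabla H_\alpha^{[j]}$ otherwise. In each application below, a level-$j$ point of the surrogate run depends on $U$ only through $u_1,\dots,u_{j-1}$.

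Given these columns, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. By Chebyshev's inequality, $\Pr(z_l\ge1)\le2r_0^2/(d-M)$ at a level-$j$ point. For large $d$, a union bound shows that all $T+1$ points satisfy the hypothesis of Lemma 4(4) with probability at least $\frac34$. On this event the true and surrogate runs coincide, by induction over the calls. The output then has $\|\nabla H_0\|\ge\frac12$.

We use the scaled functions $\frac{\epsilon^2}\mu H_\alpha(\mu x/\epsilon)$, with $x_0=0$. The global objective always corresponds to $\alpha=0$. It is $C\mu$-smooth and has initial gap at most $CM\epsilon^2/\mu$. Averaging over $U$ gives a fixed instance with error $\gtrsim\epsilon^2$.

**Heterogeneity terms.** Assume $\delta>0$, since otherwise these terms vanish. Use exact gradients. Choose an integer $m\in[1,N/2]$ and put $\varrho=m/N$. Cut the $NR$ visits into $M=\lceil NR/m\rceil\le2R/\varrho$ consecutive blocks of at most $m$ visits. Let $\mathcal B_j$ be the set of clients in block $j$. Client $i$ receives the coefficients

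$$\alpha^i_j=1\ \text{ if }i\in\mathcal B_j,\qquad\alpha^i_j=-\frac{|\mathcal B_j|}{N-|\mathcal B_j|}\ \text{ otherwise}.$$

These lie in $[-1,1]$. For each $j$, their mean over clients is zero and their mean square is at most $2\varrho$.

Give the calls in block $j$ level $j$, and give the output level $M$. Every call in block $j$ has $\alpha_j=1$, so its surrogate answer involves only $u_1,\dots,u_{j-1}$. The hiding argument therefore applies.

Take $\mu=\delta/(2C)$. Then $f_i$ and $f$ are $\delta/2$-smooth, so the instance has parameters $L$ and $\delta$. The gap is at most $F$ if $\epsilon^2\le\varrho D/(4C^2)$. By Lemma 4(2) and 4(3), $\zeta^2\le2C^2\varrho\epsilon^2$, and $\zeta$ vanishes unless $\|\nabla f\|\ge\epsilon/2$. So Assumption 3 holds if either

$$2C^2\varrho\epsilon^2\le G^2\qquad\text{or}\qquad8C^2\varrho\le\beta^2 .$$

For every $\varrho_*\in[1/N,1]$, some admissible $m$ gives $\varrho\in[\varrho_*/3,\varrho_*]$. We make two choices.

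- Let $\varrho_*$ be $G/\sqrt D$ clipped to $[1/N,1]$. We can take $\epsilon^2\asymp\min\{\varrho_*D,G^2/\varrho_*\}=\min\{NG^2,G\sqrt D,D\}$.
- If $N\beta^2>c_1:=8C^2$, let $\varrho_*=\min\{1,\beta^2/c_1\}$. We can take $\epsilon^2\asymp\min\{\beta^2,1\}D$.

**The term $\mathcal E_0$.** This is the argument of Arjevani et al. (2023). Let all clients be identical, with $\mu=L/C$. Each call draws an independent $\chi\sim\mathrm{Bernoulli}(\varrho)$, where $\varrho\in[1/T,1]$, and uses $\alpha_j=1-\chi/\varrho$ for all $j$. The answer is unbiased, with variance at most $C^2\epsilon^2(1-\varrho)/\varrho$.

The level of a point is one plus the number of earlier calls with $\chi=1$. Put $M=\lceil4\varrho T\rceil\le5\varrho T$. By Markov's inequality, all levels are at most $M$ with probability at least $\frac34$. Conditionally on such draws, the hiding argument applies. We can take

$$\epsilon^2\asymp\min\Big\{\frac{LF}{\varrho T},\ \frac{\varrho\sigma^2}{1-\varrho}\Big\},$$

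where the second entry is omitted if $\varrho=1$. Let $\varrho$ be $\sqrt{LF/(\sigma^2T)}$ clipped to $[1/T,1]$. Then $\epsilon^2\gtrsim\min\{LF,\mathcal E_0\}$.

The largest of the three lower bounds is at least a third of their sum. This proves the lower bound on $\mathcal M$.

**Parallel FL.** Parallel algorithms are relay algorithms, so the bound above applies to them. For the additional term, use identical clients, exact gradients and $\mu=L/C$. For $1\le k\le K$, give each client's $k$-th call in round $r\ge0$ the level $rK+k$. Give the output the level $M=KR+1$. Each point depends only on answers of lower level, so the hiding argument applies with $\epsilon^2=LF/(C^2M)$. ∎

### A.7 EXTREME CASES

**Identical clients.** With $\beta=G=0$, Theorem 1(a) gives the SGD bound $F/(\eta T)+\eta L\sigma^2$ for all $N$, $K$ and $\eta\le1/L$.

**Small learning rates.** Let $\tilde\eta L\le1/32$. Run the argument of A.2 with $\delta=2L$ and the rounds as windows. Then $[\![\nabla f(x_{\bar t})]\!]\le X+\Delta$, and Lemma 3 bounds this sum. So in this range, (2) also holds for $\frac1R\sum_r\mathbb E\|\nabla f(x^r)\|^2$, the quantity bounded in the earlier analyses of SL.
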